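# Lower Bounds for Complex Fixed-Point ICA with a Missing or Misweighted Pseudocovariance Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas extended kurtosis-based FastICA to noncircular complex sources by adding a pseudocovariance term to the circular update of Bingham and Hyvärinen. We determine how far the weight of this term can be relaxed. We consider single-unit algorithms with exact expectations and a uniformly random start, applied to mixtures of $m$ independent copies of a noncircular source with nonzero kurtosis. All results hold with probability tending to one as $m\to\infty$. If the weight is wrong by $O(1/m)$, a source is extracted in about $2\log\log m$ iterations or fewer. If it is wrong by a nonzero multiple of $m^{-\alpha}$, $0\le\alpha<1$, at least $m^{1-\alpha}/\mathrm{polylog}(m)$ iterations are needed. For sources that are symmetric about both axes and have all moments, the circular algorithm needs at least $m/\mathrm{polylog}(m)$ iterations with every smooth, strictly monotone nonlinearity whose derivatives grow at most polynomially. With the kurtosis contrast, source kurtosis $\kappa>0$, and circularity coefficient $\lambda$, it needs exactly $(1+o(1))\lambda^2m/(2\kappa\log^2m)$ iterations. The lower bounds apply even when every separating solution is locally stable.

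## 1. INTRODUCTION

After prewhitening, the data in complex independent component analysis (ICA) have the form

$$\mathbf v=\boldsymbol\Gamma\mathbf s,\tag{1}$$

where $\boldsymbol\Gamma$ is an unknown $(m\times m)$ unitary matrix and $\mathbf s$ has independent entries. A single-unit algorithm seeks a unit vector $\mathbf w$ for which $y=\mathbf w^T\mathbf v$ contains only one source. Bingham and Hyvärinen [1] extended FastICA [2] to this problem through the update

$$\widetilde{\mathbf w}=E\{g(|y|^2)\,y\,\mathbf v^*\}-E\{g(|y|^2)+|y|^2g'(|y|^2)\}\,\mathbf w,\tag{2}$$

followed by normalization. They assumed circular sources. For such sources, the kurtosis version $g(x)=x$ converges globally and cubically [3].

Douglas [4] removed the circularity assumption. With $\mathbf P=E\{\mathbf v\mathbf v^T\}$, his algorithm is the case $\gamma=1$ of

$$\widetilde{\mathbf w}=E\{|y|^2y\,\mathbf v^*\}-2\mathbf w-\gamma\,\mathbf P^*\mathbf w^*[\mathbf w^T\mathbf P\mathbf w],\tag{3}$$

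while $\gamma=0$ gives (2) with $g(x)=x$. He proved that for $\gamma=1$ the coefficient amplitudes evolve exactly as in real FastICA. He supported the need for the last term by simulation and left open the convergence behavior of (2) for noncircular sources.

Novey and Adalı [5] introduced a corresponding term for general nonlinearities and studied local stability. Other kurtosis-based methods for noncircular sources appear in [6, 7]. Local analysis suggests that the term is often dispensable. For identically distributed sources, for example, the separating solutions remain stable at $\gamma=0$ if the kurtosis is positive or the noncircularity is mild. The high-dimensional difficulties of FastICA found in [8, 9] come from sampling error, and the iteration lower bound of [10] concerns overcomplete tensors. Neither effect is present in (1) with exact expectations.

In this paper, we show that the term is needed for fast convergence even when it is not needed for stability. For identically distributed noncircular sources with nonzero kurtosis and a random start, we prove three results.

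1. Under symmetry and regularity conditions, (2) leaves the coefficient amplitudes essentially unchanged for $m/\mathrm{polylog}(m)$ iterations, for every strictly monotone $g$ (Theorem 1).
2. The $O(\log\log m)$ iteration count of Douglas's algorithm survives when $|\gamma-1|=O(1/m)$. The exponent in this tolerance cannot be improved (Theorem 2).
3. For the kurtosis contrast and positive source kurtosis, the uncorrected algorithm converges at a sharply defined time of order $m/\log^2m$ (Theorem 3).

To our knowledge, these are the first polynomial iteration lower bounds for (2) with exact statistics. The main difficulty arises for negative kurtosis, which is typical of communication signals. The output pseudovariance then follows a perturbation of Boole's chaotic map [11], which must be controlled for almost $m$ steps. We do this with the method of standard pairs from dynamical systems (see [12]).

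## 2. ON THE OUTPUT PSEUDOVARIANCE

Throughout, the sources are independent copies of a zero-mean variable $s$ whose law does not depend on $m$, with

$$E\{|s|^2\}=1,\qquad E\{s^2\}=\lambda\in(0,1],\qquad \kappa=E\{|s|^4\}-2-\lambda^2\in\mathbb R\setminus\{0\}.\tag{4}$$

Let $\mathbf c=\boldsymbol\Gamma^T\mathbf w$, so that $y=\mathbf c^T\mathbf s$. The start $\mathbf w_0$, and hence $\mathbf c_0$, is uniform on the complex unit sphere. Performance is measured by the interchannel interference

$$\mathrm{ICI}_t=\frac{\sum_i|c_{it}|^2}{\max_i|c_{it}|^2}-1.\tag{5}$$

Products, powers, and moduli of vectors are elementwise. We write $\langle\mathbf z\rangle=m^{-1}\sum_iz_i$ and $\|\mathbf z\|=\max_i|z_i|$. Logarithms are natural, $j=\sqrt{-1}$, and $L=\log m$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$.

By [4, Theorem 5], the update (3) is equivalent to

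$$\widetilde{\mathbf c}=\kappa\big[\,|\mathbf c|^2\mathbf c+\rho\,(\mathbf c^T\mathbf c)\,\mathbf c^*\big],\qquad \rho=\frac{(1-\gamma)\lambda^2}{\kappa}.\tag{6}$$

Near a separating solution, the interfering amplitudes are multiplied by $|\rho/(1+\rho)|$ to first order. All separating solutions are therefore attracting when $\rho>-1/2$.

Since (6) is homogeneous, we may use any multiple $\mathbf z$ of $\mathbf c$. Put $M=|\rho|m$, $\sigma=\operatorname{sgn}\rho$, and $q=\sigma M\langle\mathbf z^2\rangle$. Marking updated quantities by a plus sign, we have exactly

$$\mathbf z_+=|\mathbf z|^2\mathbf z+q\mathbf z^*,\qquad q_+=|q|^2q+2\sigma M\langle|\mathbf z|^4\rangle q+\sigma M\langle|\mathbf z|^4\mathbf z^2\rangle.\tag{7}$$

The idea of the proofs can be read from (7). When $|q|$ is large, a step does little more than conjugate and rescale $\mathbf z$. Near a random start, the scaled pseudovariance $r=\frac12\sqrt M\,|\mathbf c^T\mathbf c|$ then obeys approximately

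$$r_+=|r+\sigma/r|,\tag{8}$$

and the amplitudes change by a relative amount of order $1/(r\sqrt M)$. For $\sigma=-1$, (8) is Boole's map up to sign. Its typical orbits come arbitrarily close to zero, so we must show that such visits are rare and that each one is followed by a long delay.

We first separate the initial pseudovariance from the rest of the initial vector.

**Lemma 1.** *Up to a unit-modulus factor, $\sqrt m\,\mathbf c_0$ can be represented as*

$$\mathbf z_0=\sqrt{1+h}\,\operatorname{Re}\boldsymbol\zeta+j\sqrt{1-h}\,\operatorname{Im}\boldsymbol\zeta,\qquad h=\xi/\sqrt m,\tag{9}$$

*where $\xi$ and $\boldsymbol\zeta$ are independent, $\langle|\boldsymbol\zeta|^2\rangle=1$, and $\langle\boldsymbol\zeta^2\rangle=0$. For $m\ge3$, the density of $\xi$ is at most $\xi$, and it converges to $\xi e^{-\xi^2/2}$. For each fixed integer $k\geq0$ there is a constant $C_k$ such that, w.h.p.,*

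$$\|\boldsymbol\zeta\|^2=(1+o(1))L,\qquad\langle|\boldsymbol\zeta|^{2k}\rangle=k!+o(1),\qquad|\langle|\boldsymbol\zeta|^{2k}\boldsymbol\zeta^2\rangle|\le L^{C_k}/\sqrt m.\tag{10}$$

*Proof.* Let $\mathbf Z$ be a standard circular Gaussian vector. Set $\mathbf z_0=e^{-j\phi}\mathbf Z/\langle|\mathbf Z|^2\rangle^{1/2}$, choosing at random one of the two phases for which $h=\langle\mathbf z_0^2\rangle>0$. Define $\boldsymbol\zeta$ by (9). By real orthogonal invariance, given $h$, the real and imaginary parts of $\boldsymbol\zeta$ form a uniformly distributed orthogonal pair of Euclidean length $\sqrt{m/2}$. This proves independence.

Next, $h=(l_1-l_2)/(l_1+l_2)$, where $l_1\ge l_2$ are the eigenvalues of a real $(2\times2)$ Wishart matrix with $m$ degrees of freedom. Their density is proportional to $(l_1-l_2)(l_1l_2)^{(m-3)/2}e^{-(l_1+l_2)/2}$ [13]. Thus $h$ has density $(m-1)h(1-h^2)^{(m-3)/2}$.

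Finally, (10) holds for $\mathbf Z$ by Chebyshev's inequality and the exponential law of $|Z_i|^2$. It transfers to $\boldsymbol\zeta$ because $\|\boldsymbol\zeta-e^{-j\phi}\mathbf Z\|\le L/\sqrt m$ w.h.p. □

## 3. ON ITERATIONS DRIVEN BY BOOLE'S MAP

One lemma underlies the lower bounds for both (2) and (3). Let $\mathbf z^\circ\in\mathbb C^m$ have norm bounded by a power of $L$. For a small fixed $\delta_0>0$, put

$$d(\mathbf z)=\min_\phi\|\mathbf z-e^{j\phi}\mathbf z^\circ\|,\qquad\Omega_0=\{\mathbf z:d(\mathbf z)<\delta_0\}.$$

A scalar- or vector-valued function on $\Omega_0$ is *tame* if, for each $k\ge0$, its $k$th real derivative is bounded by a power of $L$. Here $\mathbb C^m$ carries the maximum norm. Products and averages $\langle\cdot\rangle$ preserve tameness.

Fix $K\ge2$. A function of $\xi\in[1/K,K]$ is $\widetilde O(a)$ if, for large $m$, it and its first two derivatives are bounded by $aL^C$, with $C$ independent of $K$.

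**Lemma 2.** *Let $c>0$, $\sigma=\pm1$, and $m^{-1}\le\varepsilon\le m^{-c}$. Suppose that $H:\Omega_0\to\mathbb C$ and $\mathbf V:\Omega_0\to\mathbb C^m$ are tame and satisfy*

$$H(e^{j\phi}\mathbf z)=e^{2j\phi}H(\mathbf z),\qquad\mathbf V(e^{j\phi}\mathbf z)=e^{-j\phi}\mathbf V(\mathbf z),\tag{11}$$

$$DH[\mathbf V]=\sigma+HG_1+H^*G_2+\varepsilon^2G_3,\tag{12}$$

*where $DH[\mathbf V]$ is the directional derivative and the $G_i$ are tame. Start the iteration*

$$\mathbf z_+=\mathbf z+\varepsilon^2\,\mathbf V(\mathbf z)/H^*(\mathbf z)\tag{13}$$

*from a family of points with*

$$\mathbf z(\xi)=\mathbf z^\circ+\widetilde O(\varepsilon R),\qquad H(\mathbf z(\xi))=\pm\varepsilon R\,\xi\,(1+\widetilde O(\varepsilon R)).\tag{14}$$

*Assume that either $c\le R\le m^{-c}/\varepsilon$ or $m^c\varepsilon\le R\le m^{-c}$. Then there is a constant $C$, independent of $K$, such that for all $\xi$ outside a set of measure $O(1/L)$ the iterates are defined and*

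$$d(\mathbf z_t)\le1/L\qquad\text{for all }t\le\varepsilon^{-2}L^{-C}.\tag{15}$$

*The constants depend only on those in the hypotheses.*

Appendix A contains the proof.

## 4. ITERATION COUNTS FOR EXTRACTING A SINGLE NONCIRCULAR SOURCE

### 4.1. The circular algorithm with a general nonlinearity

The first theorem, proved in Appendix B, shows that changing the nonlinearity does not make up for the missing term.

**Theorem 1.** *In addition to (4), assume that $s$ has all moments and that $s$, $-s$, and $s^*$ have the same law. Let $g:[0,\infty)\to\mathbb R$ be smooth, with every derivative of at most polynomial growth, and suppose that*

$$\beta=\frac12\int_0^\infty x^2g'(x)e^{-x}\,dx\ne0.\tag{16}$$

*Then there is a constant $C$ such that, w.h.p., the iterates of (2) satisfy*

$$\max_i\big||c_{it}|-|c_{i0}|\big|=o(m^{-1/2}),\qquad\mathrm{ICI}_t=(1+o(1))\frac m{\log m},\tag{17}$$

*uniformly for $t\le m/(\log m)^C$.*

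*Remark 1.* Condition (16) holds whenever $g$ is strictly monotone. It covers all three choices in [1], namely the derivatives of $\sqrt{a+x}$, $\log(a+x)$, and $x^2/2$, with $a>0$.

*Remark 2.* The rectangular 8QAM constellation $(\{\pm1,\pm3\}\pm j)/\sqrt6$ has $\lambda=2/3$ and $\kappa=-1$. For $g(x)=x$ we get $\rho=-4/9$, so every separating solution is attracting. Theorem 1 nevertheless applies.

### 4.2. The accuracy required of the correction

The next theorem, proved in Appendix C, locates the tolerance of Douglas's algorithm to an error in $\gamma$.

**Theorem 2.** *Assume (4), consider (3), and fix a real number $\rho_0\ne0$.*

*(a) If $|\rho|\le|\rho_0|/m$, then w.h.p. $\mathrm{ICI}_t\le1/m$ for all $t\ge2\log\log m$.*

*(b) If $\rho=\rho_0m^{-\alpha}$ with $0\le\alpha<1$ fixed, then there is a constant $C$ such that, w.h.p.,*

$$\mathrm{ICI}_t\ge\frac m{(\log m)^C}\qquad\text{for all }t\le\frac{m^{1-\alpha}}{(\log m)^C}.\tag{18}$$

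*Remark 3.* For $\rho=0$, part (a) follows directly from [4, Theorem 6]. Inspection of the first step would suggest the much larger tolerance $m^{-1/2}$, since $q$ is initially of order $\rho\sqrt m$. However, (7) multiplies a small $q$ by a factor of order $M$ in each step. This feedback lowers the tolerance to $m^{-1+o(1)}$.

### 4.3. The exact convergence time

For fixed positive $\rho$, Appendix D determines both the logarithmic factor and the constant.

**Theorem 3.** *Assume (4), consider (3) with $\rho>0$ fixed, and put*

$$t_*=\frac{\rho\,m}{2\log^2m}.\tag{19}$$

*For every fixed $\delta\in(0,1)$, w.h.p., $\mathrm{ICI}_t\ge m/\log^5m$ for all $t\le(1-\delta)t_*$, and $\mathrm{ICI}_t\le1/m$ for all $t\ge(1+\delta)t_*$.*

*Remark 4.* For $\gamma=0$ and $\kappa>0$, we have $t_*=\lambda^2m/(2\kappa\log^2m)$. Hence the power of $m$ in Theorem 1 cannot be increased in general.

## 5. CONCLUSIONS

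For identically distributed noncircular sources with nonzero kurtosis, Douglas's pseudocovariance term reduces the iteration count from at least $m/\mathrm{polylog}(m)$ to $O(\log\log m)$. This gain survives a weighting error of order $1/m$, but not one of order $m^{-\alpha}$ with $\alpha<1$. Under the conditions of Theorem 1, it cannot be obtained by changing the nonlinearity instead.

The results are asymptotic in $m$. They apply to the first stage of a deflation procedure but do not cover symmetric orthogonalization. A matching upper bound has been proved only for (3) with fixed $\rho>0$. In particular, we leave open whether the chaotic iteration with $-1/2<\rho<0$ converges from almost every start.

## APPENDICES

## A. PROOF OF LEMMA 2

**Step 1: normal form.** By (11), we may rotate each iterate so that $H(\mathbf z)=\varepsilon r>0$. Put $\eta=\varepsilon/r$. Taylor's formula and (12) give $H(\mathbf z+\eta\mathbf V)=\varepsilon f$, where

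$$f=r+\sigma/r+e,\qquad e=\varepsilon\,[E_0(\mathbf z,\eta)+r^{-2}E_1(\mathbf z,\eta)],\tag{A.1}$$

with $E_0=G_1+G_2+\eta G_3$ and $E_1=\int_0^1(1-\tau)D^2H(\mathbf z+\tau\eta\mathbf V)[\mathbf V,\mathbf V]\,d\tau$. The iteration becomes

$$r_+=|f|,\qquad\mathbf z_+=\omega\,(\mathbf z+\eta\mathbf V),\qquad\omega^2=f^*/|f|.\tag{A.2}$$

Since $H$ is even and $\mathbf V$ is odd, we may replace the $G_i$ by their even parts. The sign of $\omega$ then affects neither $r_t$ nor $d(\mathbf z_t)$. From now on, $r$ and $\mathbf z$ are treated as independent variables in (A.1)–(A.2). The orbits of (13) are among the resulting orbits.

After rotation, (14) reads

$$\mathbf z=e^{j\phi_0}\mathbf z^\circ+\widetilde O(\varepsilon R),\qquad r=R\xi(1+\widetilde O(m^{-c})),$$

with $\phi_0$ constant. If $m^c\varepsilon\le R\le m^{-c}$, then $f=(r+\sigma/r)(1+\widetilde O(\varepsilon/R))$. One step therefore gives a family of the same form, with $(R,\xi)$ replaced by $(1/R,1/\xi)$. So we may assume $c\le R\le m^{-c}/\varepsilon$. We parametrize the family by $r\in I$, where the interval $I$ has length bounded below. The first two derivatives of $\mathbf z(r)$ are at most $\varepsilon$ times a power of $L$.

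Let $\Lambda\ge L$ be a large power of $L$, and set

$$U=\Lambda^{-6}/\varepsilon,\qquad\nu=\Lambda\varepsilon U=\Lambda^{-5},\qquad T=\lfloor U^2/8\rfloor,\qquad\Omega=\{d<1/\Lambda\}.$$

We choose $\Lambda$ to bound $\|\mathbf z^\circ\|+1$ and the $C^2$ norms of $\mathbf V,E_0,E_1$ on $\Omega\times[0,\Lambda^{-4}]$. We also require $\|\mathbf z'\|,\|\mathbf z''\|\le\Lambda\varepsilon$ on $I$. For large $m$, we have $I\subset[1/U,U]$, and initially $d\le m^{-c/2}$. Every step taken within this domain satisfies

$$d(\mathbf z_+)\le d(\mathbf z)+\Lambda\varepsilon/r,\qquad|e|\le\Lambda\varepsilon w,\quad\text{where }w=1+r^{-2}.\tag{A.3}$$

It suffices to keep the orbit in $\Omega$ for $T$ steps, for all but a fraction $O(1/\Lambda)$ of $I$.

**Step 2: the case $\sigma=1$.** On $[1/U,3U]$ we have $e=O(\nu/r)$. Thus $1.9\le r_1\le2U$, and afterwards $r^2$ increases by between 1 and 3 per step. Inductively, $\sqrt t\le r_t\le3U$ and $\sum_{k<t}1/r_k\le2U$ for $1\le t\le T$. By (A.3), the orbit stays in $\Omega$.

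For the rest of the proof, $\sigma=-1$.

**Step 3: an invariant class of curves.** Consider a curve $\mathbf z(r)$ on $[1/U,b]$, where $U/2\le b\le2U$, carrying a continuous positive density $\mu(r)$. Call it *admissible* if it is $C^1$ and satisfies, piecewise,

$$\|\mathbf z'\|\le\Lambda^3\varepsilon\Big(1+\frac1{2r^2}\Big),\qquad\|\mathbf z''\|\le\Lambda^4\varepsilon\Big(1+\frac1{r^3}\Big),\qquad|(\log\mu)'|\le3+\frac1{Ur^2}.\tag{A.4}$$

Such a curve has diameter at most $3\Lambda^{-3}$.

Extend the initial curve affinely to $[1/U,U]$ and give it the density $\exp(-\operatorname{dist}(r,I))/|I|$. It is admissible, has mass $O(1)$, and lies in $\{d\le\Lambda^{-4}\}$. Its measure dominates the uniform law on $I$.

Now take any admissible curve in $\Omega$. Write $F(r)=r_+$, $B=r-1/r$, and $x=e/B$. Since $w\le3U/r$, the pair $(\mathbf z,\eta)$ has first derivative $O(r^{-1})$ and second derivative $O(r^{-1}+r^{-2})$. Therefore

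$$e'=O(\Lambda\varepsilon w/r),\qquad e''=O(\Lambda\varepsilon w(r^{-1}+r^{-2})).$$

Outside $[1/2,2]$, $|B|$ is comparable to $rw$, and so

$$x=O(\Lambda\varepsilon r^{-1}),\qquad x'=O(\Lambda\varepsilon r^{-2}),\qquad x''=O(\Lambda\varepsilon(r^{-2}+r^{-3})).\tag{A.5}$$

On the part of $[1/2,2]$ where $|B|\ge1/(2U)$,

$$x^{(k)}=O(\Lambda\varepsilon|B|^{-k-1}),\qquad k=0,1,2.\tag{A.6}$$

In both regions, $x=O(\nu)$ and $|x'|^2$ is dominated by the bound for $x''$. Hence $|1+x|-1$ obeys the same bounds as $x$, and $\omega',\omega''$ obey those for $x',x''$.

Let $\chi$ be the indicator of $[1/2,2]$. Differentiating $F=|B||1+x|$ and (A.2) gives, wherever $|B|\ge1/(2U)$,

$$\begin{aligned}
|F'|&=w+O(\nu r^{-2}),\\
|F''|&\le2r^{-3}+O\big(\nu(r^{-2}+r^{-3})+\chi\nu/(UF^2)\big),\\
\mathbf z_+'&=\omega\mathbf z'+O\big(\Lambda^2\varepsilon(r^{-2}+\chi F^{-2})\big),\\
\mathbf z_+''&=\omega\mathbf z''+O\big(\Lambda^2\varepsilon(r^{-2}+r^{-3}+\chi F^{-3})\big).
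\end{aligned}\tag{A.7}$$

On $[1/2,2]$ we have $|e|\le5\nu/U$, so $F<1/U$ wherever $|B|\le1/(2U)$. On either side of that interval, $F$ is monotone. Thus the *hole* $\{F<1/U\}$ is an interval in $[1/2,2]$ of length at least $1/(2U)$. The two remaining pieces map bijectively onto $[1/U,F(1/U)]$ and $[1/U,F(b)]$.

We claim that both images satisfy (A.4) when parametrized by $F$ and given the transported density $\mu_+=\mu/|F'|$. Put $\theta=1/(1+r^2)$, so that

$$1/w=1-\theta,\qquad r^{-2}/w=\theta,\qquad r^{-3}/w^2\le\theta/2.$$

By (A.7),

$$\frac1{|F'|}=1-\theta+O(\nu\theta)\le1,\qquad\frac{|F''|}{|F'|^2}\le2\theta+O\Big(\frac{\chi\nu}{UF^2}\Big).$$

The chain rule now yields

$$\begin{aligned}
\Big\|\frac{d\mathbf z_+}{dF}\Big\|&\le\Lambda^3\varepsilon\Big[1-\frac\theta2+O\Big(\frac{\theta+F^{-2}}\Lambda\Big)\Big],\\
\Big\|\frac{d^2\mathbf z_+}{dF^2}\Big\|&\le\frac{\|\mathbf z_+''\|}{|F'|^2}+\Big\|\frac{d\mathbf z_+}{dF}\Big\|\frac{|F''|}{|F'|^2}\le\Lambda^4\varepsilon\Big[1-\frac\theta2+O\Big(\frac{\theta+F^{-3}}\Lambda\Big)\Big],\\
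\Big|\frac{d\log\mu_+}{dF}\Big|&\le\frac{|(\log\mu)'|}{|F'|}+\frac{|F''|}{|F'|^2}\le3-\theta+o(\theta)+O\Big(\frac\nu{UF^2}\Big).
\end{aligned}$$

The second line uses $\theta F^{-2}\le\theta+F^{-3}$, $UF\ge1$, and the fact that $F\le2$ when $\chi=1$. For large $m$, these bounds imply (A.4).

For the endpoints, $F(1/U)=(1+o(1))U$, and (A.3) gives

$$r^2-3\le r_+^2\le r^2-1\qquad\text{for }U/4\le r\le2\Lambda U.\tag{A.8}$$

All right endpoints therefore remain in $[U/2,2U]$ for $T$ generations, so all curves in these generations are admissible.

**Step 4: visits near zero.** Starting from the initial curve, split every curve contained in $\Omega$ as above, and abandon any curve not contained in $\Omega$. Follow each initial point until its curve is abandoned, it has taken a step from a hole, or time $T$ is reached. Different holes come from disjoint sets of initial points, so their total mass is $O(1)$.

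By (A.4), $\log\mu$ varies by at most 7 on $[1/U,2]$. Also, the *deep hole* $\{F<1/(\Lambda U)\}$ lies in $\{|B|\le2/(\Lambda U)\}$, which has length $2/(\Lambda U)$. Every curve that is split thus satisfies

$$\mu(\text{deep hole})=O(1/\Lambda)\,\mu(\text{hole}),\qquad\int_{1/U}^2\frac{\mu(r)}r\,dr=O(U\log U)\,\mu(\text{hole}).$$

Sum over all such curves, use $\log U\le\Lambda$, and apply Markov's inequality. Apart from initial mass $O(1/\Lambda)$, a point avoids the deep holes and satisfies $\sum_{r_t\le2}1/r_t\le\Lambda^2U$ while it is followed.

Fix such a point. We have $r_+\le r-1/(2r)$ when $r>2$, and $r_+\le r+2/r$ when $r\le2$. Since $r$ stays positive and $r_0\le U$,

$$\sum_t\frac1{r_t}\le2U+5\sum_{r_t\le2}\frac1{r_t}\le6\Lambda^2U.$$

By (A.3), $d(\mathbf z_t)\le7\Lambda^{-3}$. In view of the diameter bound, the curve containing this point is never abandoned.

If the point takes a step from a hole, it arrives at $r\in[1/(\Lambda U),1/U)$. The next value of $r$ lies in $[0.9U,2\Lambda U]$. By (A.8), $r$ then stays above $U/2$ until time $T$. These steps add at most $2\Lambda U$ to $\sum1/r_t$, so the orbit remains in $\Omega$. Since $T=\lfloor\varepsilon^{-2}\Lambda^{-12}/8\rfloor$, the lemma follows. □

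## B. PROOF OF THEOREM 1

Condition on a vector $\boldsymbol\zeta$ satisfying (10), and take $\mathbf z^\circ=\boldsymbol\zeta$ and $\varepsilon=m^{-1/2}$. On $\Omega_0$, set

$$n=\langle|\mathbf z|^2\rangle,\qquad\mathbf c=\mathbf z/\sqrt{mn},\qquad p=E\{y^2\}=\lambda\langle\mathbf z^2\rangle/n.$$

Then $n=1+O(\delta_0)$ and $p=O(\delta_0)$. Call a function *negligible* if it is a combination of $p$, $p^*$, and $1/m$ with tame coefficients. Let $\partial,\bar\partial$ be the Wirtinger derivatives, and let $\psi(y)=yg(|y|^2)$. The update (2) is

$$\widetilde c_i=E\{\psi(y)s_i^*\}-c_iE\{\partial\psi(y)\}.$$

**Two expansions.** Let $f$ be smooth with polynomially bounded derivatives. Let the $X_i$ be independent and centered, with moments of each order bounded uniformly, and let $X$ be any variable with bounded second moment. Then

$$\mathbf z\mapsto E\Big\{Xf\Big(\sum_ic_iX_i\Big)\Big\}$$

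is tame. Indeed, each $\mathbf z$-derivative of the inner sum is a linear combination of the $X_i$ with coefficients at most $L^C/\sqrt m$. Each of its moments is therefore bounded by a power of $L$, and Hölder's inequality applies. This observation controls the integral Taylor remainders in the following two standard expansions.

First, use Lindeberg's method: replace the sources one at a time by Gaussian variables with the same second moments. Moments through order three agree, so each replacement changes $E\{f(y)\}$ by $m^{-2}$ times a uniformly tame function. Hence

$$E\{f(y)\}=\Phi_f(p)+m^{-1}\cdot\text{tame},\tag{B.1}$$

where $\Phi_f(p)$ is the mean of $f$ under the centered Gaussian law with variance 1 and pseudovariance $p$. The function $\Phi_f$ is smooth for $|p|<1$. In particular, $E\{f(y)\}-\Phi_f(0)$ is negligible.

Second, let $\kappa_{a,b}$ be the joint cumulant of $a$ copies of $s$ and $b$ copies of $s^*$. Uniformly in $i$,

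$$E\{\psi(y)s_i^*\}=\sum_{a+b\in\{1,3\}}\frac{\kappa_{a,b+1}}{a!\,b!}\,c_i^a(c_i^*)^b\,E\{\partial^a\bar\partial^b\psi(y)\}+m^{-5/2}\cdot\text{tame}.\tag{B.2}$$

To see this, replace $\psi$ on both sides by its fourth-degree Taylor polynomial at $y-c_is_i$. The identity is then exact, by the moment–cumulant recursion and the vanishing of odd cumulants. Every omitted term contains five factors $c_i$ or $c_i^*$.

**Reduction to Lemma 2.** We have $\kappa_{1,1}=1$, $\kappa_{0,2}=\lambda$, and $\kappa_{2,2}=\kappa$. Let $Z$ be standard circular Gaussian. For $a+b=3$, rotational symmetry gives $E\{\partial^a\bar\partial^b\psi(Z)\}=0$ unless $(a,b)=(2,1)$. In that case, integration by parts gives the value $E\{|Z|^4g'(|Z|^2)\}=2\beta$. With $J=E\{\bar\partial\psi(y)\}$, it follows that

$$\sqrt{mn}\,\widetilde{\mathbf c}=\lambda J\mathbf z^*+\frac{\mathbf W}m,\qquad\mathbf W=\frac{\kappa\beta}n|\mathbf z|^2\mathbf z+\text{negligible}.\tag{B.3}$$

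The differential of $\Phi_f$ at zero is $p\mapsto\frac12pE\{\partial^2f(Z)\}+\frac12p^*E\{\bar\partial^2f(Z)\}$. For $f=\bar\partial\psi$, this is $p\mapsto\beta p$. Consequently,

$$J=\mathcal A(p)[p]+m^{-1}\cdot\text{tame},$$

where $\mathcal A(p)=\int_0^1D\Phi_f(\tau p)\,d\tau$ is a real-linear map with a smooth bounded inverse when $\delta_0$ is small. Thus $J$ is negligible. Conversely, every negligible function is a combination of $J$, $J^*$, and $1/m$ with tame coefficients.

Define

$$S=\frac n{|\beta|\sqrt{2|\kappa|\langle|\mathbf z|^4\rangle}},\qquad H=SJ,\qquad\mathbf V=\frac S\lambda\mathbf W^*.$$

Both $S$ and $1/S$ are tame, and (11) holds. Modulo negligible functions,

$$DH[\mathbf V]\equiv S\beta\,Dp[\mathbf V]\equiv\frac{2S\beta\lambda}n\langle\mathbf z\mathbf V\rangle\equiv\frac{2S^2\beta^2\kappa\langle|\mathbf z|^4\rangle}{n^2}=\operatorname{sgn}\kappa.$$

This proves (12).

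Conjugating (B.3) and dividing by $\lambda J^*$ gives (13). The update commutes with phase rotations and, by the symmetry of $s$, with conjugation. Therefore (2) and (13) generate the same normalized amplitudes.

For the family (9), we have $\mathbf z_0=\boldsymbol\zeta+\widetilde O(\varepsilon)$ and $p=\lambda\varepsilon\xi$. So (14) holds with $R=\lambda/\sqrt{2|\kappa|\langle|\boldsymbol\zeta|^4\rangle}$. By Lemmas 1 and 2, the bound (15) fails with probability at most $\Pr(\xi\notin[1/K,K])+o(1)$. Let $m\to\infty$ and then $K\to\infty$. Finally, (10) and (15) give $\sqrt m\,|c_{it}|=|\zeta_i|+O(L^{-1/2})$, which proves (17). □

## C. PROOF OF THEOREM 2

**Part (a).** Start (7) from a standard circular Gaussian vector, and label its largest coordinate 1. Put

$$x_i=|z_i/z_1|^2,\qquad x=\max_{i>1}x_i,\qquad b=|q|/|z_1|^2\le|\rho|\sum_ix_i.$$

Since $|z_{+,i}|=|z_i||z_i^2+q|$, whenever $b<1$ we have

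$$x_{+,i}\le x_i\Big(\frac{x_i+b}{1-b}\Big)^2.\tag{C.1}$$

The top spacing of the exponential variables $|z_i|^2$ is itself standard exponential. Hence, initially and w.h.p.,

$$1-x\ge L^{-1.05},\qquad b\le m^{-1/3},\qquad\sum_ix_i^3=O(m/L^3).$$

After one step, $\sum_ix_i=O(m/L^3)$. No $x_i$ increases when $2b\le1-x$. By induction, all $x_i$ are nonincreasing and $b=O(L^{-3})$ at all times.

While $x\ge1/3$, (C.1) gives $-\log x_+\ge-3\log x-O(L^{-3})$. Thus $x<1/3$ after $1.05\log_3L+O(1)$ steps. From then on, $x_+\le x/2$. Also $x_+=O(x(x+1/m)^2)$, because $b\le|\rho_0|(x+1/m)$. After another $\log_3L+O(1)$ steps, $x=O(m^{-3})$ and $\mathrm{ICI}\le mx\le1/m$. The claim follows because $2.05/\log3<2$.

**Part (b).** Let $k\ge0$ be the least integer with $(k+1)(1-\alpha)>1/2$. Condition on $\boldsymbol\zeta$ satisfying (10) for the finitely many moments used below, and restrict $\xi$ to $[1/K,K]$. Put

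$$a_t=M^{t+1}/\sqrt m,\qquad\boldsymbol\zeta_t=|\boldsymbol\zeta|^{3^t-1}\boldsymbol\zeta.$$

We claim that, for $0\le t\le k$, the iterates of (7) satisfy

$$\mathbf z_t=\boldsymbol\zeta_t+\widetilde O(a_{t-1}),\qquad q_t=b_ta_t\xi\,(1+\widetilde O(1/M)),\tag{C.2}$$

where $b_0=\sigma$ and $b_{t+1}=2\sigma\langle|\boldsymbol\zeta_t|^4\rangle b_t$. The numbers $|b_t|$ are bounded above and away from zero.

For $t=0$, the claim follows from (9). If it holds at some $t<k$, then $a_t=O(1)$, and (7) gives the first assertion at $t+1$. By (7) and (10),

$$q_{t+1}=\widetilde O(a_t^3)+2\sigma Mq_t\big[\langle|\boldsymbol\zeta_t|^4\rangle+\widetilde O(a_{t-1})\big]+\widetilde O(Ma_{t-1}).$$

This gives the second assertion, since $Ma_{t-1}=a_t=O(1)$. In particular, the interference bound in (18) holds through time $k$.

From time $k$ on, conjugate each update and divide it by $q^*$. This preserves the normalized amplitudes and gives

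$$\mathbf z_+=\mathbf z+\frac{\sigma|\mathbf z|^2\mathbf z^*}{M\langle\mathbf z^2\rangle^*}.\tag{C.3}$$

*Case 1: $k(1-\alpha)=1/2$.* By (C.2), $|\langle\mathbf z_k^2\rangle|\ge c_K>0$, and $\|\mathbf z_k\|$ is bounded by a power of $L$. For a suitable $C_1$, every point within distance $L^{-C_1}$ of $\mathbf z_k$ satisfies

$$\langle|\mathbf z|^2\rangle\ge|\langle\mathbf z^2\rangle|\ge c_K/2.$$

A step of (C.3) moves such a point by at most $L^{C_2}/M$. Leaving this neighborhood therefore takes at least $ML^{-C_1-C_2}$ steps, which gives (18). Neither exponent depends on $K$.

*Case 2: $k(1-\alpha)<1/2$.* Take $\mathbf z^\circ=\boldsymbol\zeta_k$, $\varepsilon=M^{-1/2}$, and

$$Q=\sqrt{2\langle|\mathbf z|^4\rangle},\qquad H=\langle\mathbf z^2\rangle/Q,\qquad\mathbf V=\sigma|\mathbf z|^2\mathbf z^*/Q.$$

These functions are tame, (11) holds, and (C.3) is (13). Direct differentiation gives $DH[\mathbf V]=\sigma-H\,DQ[\mathbf V]/Q$, which is (12).

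Since $a_{k-1}\ge1/M$ for large $m$, (C.2) gives (14) with $\varepsilon R=|b_k|a_{k-1}/Q(\boldsymbol\zeta_k)$. Here $\varepsilon R$ decays as a power of $m$, whereas $R/\varepsilon$ is comparable to $a_k$ and grows as a power of $m$. Also, $R$ is within constant factors of a fixed power of $m$. One of the two ranges for $R$ in Lemma 2 therefore applies, and (15) gives (18).

In both cases, let $m\to\infty$ and then $K\to\infty$, as in Appendix B. □

## D. PROOF OF THEOREM 3

Start (C.3) from a standard circular Gaussian vector $\mathbf Z$. In terms of $u_i=z_i^2$ and $p=\sum_iu_i$, the iteration is

$$u_{+,i}=u_i\Big(1+\frac{u_i^*}{\rho p^*}\Big)^2.\tag{D.1}$$

Put $\eta=1/(\rho|p|)$. When $\eta|u_i|=o(1)$,

$$\big||u_{+,i}|^{-1}-|u_i|^{-1}\big|\le(2+o(1))\eta.\tag{D.2}$$

For $p>0$, (D.1) reads $u_+=u+2\eta|u|^2+\eta^2|u|^2u^*$. We compare it with the flow $du/d\tau=2|u|^2$. Integration shows that this flow blows up at time $1/(2Y(u))$, where

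$$Y(u)=|u|\,\frac{\sin\vartheta}{\vartheta},\qquad\vartheta=|\arg u|\in[0,\pi].$$

The function $Y$ is Lipschitz on $\mathbb C$, and the flow takes $Y$ to $Y/(1-2\tau Y)$.

**The initial data.** Rotate so that $p_0>0$. W.h.p.,

$$\sqrt m/L\le p_0\le\sqrt m\,L,\qquad\max_i|u_i|\le2L,\qquad\sum_i|u_i|^k=(k!+o(1))m\quad(k=1,2,3),$$

and at most $m^{0.6}$ indices are *large*, meaning $|u_i|>L/2$. We claim that the two largest values $Y_1\ge Y_2$ of $Y(u_i)$ satisfy, w.h.p.,

$$Y_1,Y_2=(1+o(1))L,\qquad Y_1-Y_2\ge L^{-1/2}.\tag{D.3}$$

Before rotation, the $Y(Z_i^2)$ are independent with tail $\pi^{-1}\int_0^\pi e^{-y\vartheta/\sin\vartheta}d\vartheta=e^{-(1+o(1))y}$. This gives the first assertion. Their law is a mixture of exponentials, so its hazard rate is decreasing and hence bounded for $y\ge1$. Conditioning on the second largest value shows that the gap exceeds $2L^{-1/2}$ w.h.p.

To account for the rotation, note that the sum of $Z_i^2$ over the large indices has mean zero and variance $O(\sqrt mL^2)$. Deleting these terms changes the rotation angle by $O(m^{-0.1})$ w.h.p. The modified angle is independent of the phases of the large coordinates, so rotating by it preserves their joint law. Since $Y$ is Lipschitz and $Y(u)\le|u|$, (D.3) follows. Label the maximizing coordinate 1.

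**The slow stage.** Rotate after every step so that $p>0$. Let $\tau_t=\sum_{k<t}\eta_k$, and let $t_1$ be the first time at which $\max_iY(u_i)\ge L^4$. We prove by induction that, for $t\le t_1$,

$$\tau_t\le0.6/L,\qquad\max_i|u_i|\le4L^4,\qquad\sum_i|u_i|^k=(k!+o(1))m\quad(k=1,2).\tag{D.4}$$

Assume (D.4) through a time $t<t_1$. Summing (D.1) over $i$ shows that each step so far, including the next one, satisfies

$$p_+=p+(4+o(1))m\eta.\tag{D.5}$$

Thus $p_k^2\ge c\,m(k+L^{-2})$ for some $c>0$. Also $p_t\le m$, so $t=O(m)$ and

$$\sum_{k\le t}\eta_k^2=O(L^2/m).\tag{D.6}$$

The rotation after a step has angle $O(\eta^2mL^4/p)=O(\eta^2\sqrt mL^5)$. In each coordinate, the rotated step therefore differs from the time-$\eta$ flow by $O(\eta^2\sqrt mL^9)$. By (D.6), these errors sum to at most $m^{-1/3}$. Hence, through time $t+1$,

$$\begin{aligned}
\frac1{Y(u_1)}&=\frac1{Y_1}-2\tau+O(m^{-1/3}),\\
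\frac1{\max\{Y(u_i),1\}}&\ge\frac1{Y_2}-2\tau-O(m^{-1/3})\ge\frac1{2L^{5/2}}\qquad(i>1).
\end{aligned}\tag{D.7}$$

The last inequality uses the first line and (D.3). The first line also gives $\tau_{t+1}\le(1+o(1))/(2L)$, which is the first part of (D.4).

The flow preserves imaginary parts and increases real parts, so $|\operatorname{Im}u_i|\le3L$ and $\operatorname{Re}u_i\ge-3L$. It follows that $|u_i|\le\max\{5L,\pi Y(u_i)/2\}$. Since $Y(u_i)\le(1+o(1))L^4$ at time $t+1$, the second part holds.

By (D.2), every coordinate that was not initially large satisfies $|u_i|=|u_{i0}|(1+O(|u_{i0}|/L))$. The large coordinates contribute $o(m)$ to both sums in (D.4). This completes the induction and shows that $t_1$ is finite.

At time $t_1$, (D.7) gives $\tau=(1+o(1))/(2L)$, so $p=(2+o(1))m/L$ by (D.5). Squaring (D.5), summing, and using (D.6) gives

$$p_{t_1}^2=(8+o(1))\,mt_1/\rho+O(mL^2).$$

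Therefore $t_1=(1+o(1))t_*$. By (D.4), $\mathrm{ICI}_t\ge m/L^5$ for all $t\le t_1$.

**The final stage.** At time $t_1$ we have $|u_1|\ge L^4$, $\arg u_1=O(L^{-3})$, and $|u_i|\le L^3$ for $i>1$. Stop rotating, and put $p'=\sum_{i>1}u_i$. We show inductively that the sum of all subsequent $\eta$ is at most $(1+1/\rho)L^{-4}$.

While this bound holds, (D.2) shows that each $|u_i|$, $i>1$, changes by a factor $1+O(1/L)$. Each step changes $p'$ by $O(m\eta)$. So $p'=(2+o(1))m/L$, and $\arg p'$ has total variation $O(L^{-3})$.

Write $u_{+,1}=u_1(1+a)^2$ with $a=u_1^*/(\rho p^*)$, and let $\phi=\arg u_1-\arg p'$. Since $p=u_1+p'$, both $\arg a$ and $\arg(1+a)$ lie between $0$ and $-\phi$. The update of $u_1$ therefore cannot increase $|\phi|$, and $\phi$ remains $O(L^{-3})$. In particular, $|p|\ge\max\{|u_1|,|p'|\}$, $|a|=\eta|u_1|\le1/\rho$, and

$$|u_{+,1}|\ge(1+|a|)|u_1|,\qquad\frac1{|u_1|}-\frac1{|u_{+,1}|}\ge\frac\eta{1+1/\rho}.\tag{D.8}$$

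Summing the second inequality closes the induction.

While $|u_1|\le m/L$, $\eta$ is at least a constant times $L/m$, so this period lasts $O(m/L^5)$ steps. Afterwards $|a|$ is bounded below, and $|u_1|$ grows geometrically by (D.8). Since $\mathrm{ICI}\le2m/|u_1|$, the interference falls below $1/m$ within $O(L)$ further steps and stays there. The final stage thus takes $o(t_*)$ steps. □
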